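# ReLU Regression with Many Nodes: Near-Linear Smoothed Complexity for Convex and for Regularized Two-Layer Networks of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Dey, Wang and Xie showed that fitting one ReLU node to $n$ samples with $p$ features is NP-hard, and solved it by enumerating $O(n^p)$ activation patterns. We show that a Gaussian perturbation of arbitrary bounded data reduces the exponent of $n$ to one, for two families of networks of any fixed size and input dimension. The first consists of convex piecewise-affine models with bounded weights, including deep input-convex networks. The second consists of two-layer ReLU networks with arbitrary signs, weight decay and a free skip connection. At noise level $\sigma$, our algorithm comes within $\varepsilon$ of the global minimum with probability $1-\delta$, using $n\,(\log(n/\varepsilon)/(\sigma\delta))^{C}$ real-number operations, where $C$ depends only on the architecture. For max-affine regression and sums of ReLU nodes with bounded weights, it finds an exact minimizer. The main tool is a dimension-free isolation theorem for Gaussian perturbations of arbitrary finite optimization problems.

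## 1 Introduction

Given features $X_i\in\mathbb R^p$, responses $Y_i$ and thresholds $t_i$, the ReLU regression problem is to minimize $\sum_i(\max\{t_i,X_i^\top\beta\}-Y_i)^2$. Dey, Wang and Xie [10] proved it NP-hard and asked when it can be solved exactly and efficiently. They regarded the single node as a step toward larger networks. We study their question for networks $f_\beta$ with a penalty $\rho$:

$$
F^*=\inf_\beta F(\beta),\qquad F(\beta)=\sum_{i=1}^n\big(f_\beta(X_i)-Y_i\big)^2+n\rho(\beta).\tag{Training}
$$

We use the smoothed model of Spielman and Teng [22]. An adversary chooses data with entries in $[-1,1]$. Every feature and response then receives independent $N(0,\sigma^2)$ noise, where $0<\sigma\le1$. The task is to solve the perturbed instance. No network needs to fit the data well, and the expected loss may have many minimizers or degenerate ones.

This paper makes three contributions.

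1. For convex networks with bounded weights, and for two-layer networks with weight decay and a skip connection, we solve (Training) to accuracy $\varepsilon$ in time $n\operatorname{polylog}(n/\varepsilon)$. Here the architecture, the noise level and the failure probability are fixed.
2. We prove that in any Gaussian-perturbed problem with $N$ feasible solutions, the near-optimal solutions are likely to lie close to a subspace of dimension $O(\log N)$.
3. For max-affine regression and sums of ReLU nodes with bounded weights, we obtain an exact minimizer in near-linear time.

**Literature.** Known exact algorithms enumerate activation patterns, so the exponent of $n$ grows with the dimension. This holds for one node [10], for two-layer networks [2], for the convex reformulation with weight decay [21], and for general fixed architectures [18]. In the worst case, one node is already W[1]-hard in $p$ [12], and it needs exponent $(1-o(1))p$ under an affine-degeneracy hypothesis [18]. Fixed-parameter algorithms are known for fitting convex two-layer networks with zero error [11], and for one node when few positive responses can be missed [18]. Discretization [5] applies to all architectures, but its cost is a power of $1/\varepsilon$.

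The alternating heuristics of [10, 15] have no global guarantee. The statistical guarantees of [8, 14] assume that a network generated the responses. We know of no published near-linear algorithm for the global training problem with several nodes and general responses.

Our isolation theorem is related to the isolation lemmas of [4, 17], to Nazarov's bound on the Gaussian perimeter of a polytope [19], and to generic partial smoothness [6]. The algorithm borrows two further ideas. Meshes graded toward the faces of a polytope are used in entropy bounds for convex functions [13]. Minimizing an optimistic estimate, and counting iterations with a determinant, comes from linear bandits [9].

## 2 Main Theoretical Results

Write $z_+=\max\{0,z\}$. We consider two types of architecture.

**(C) Convex networks.** Here $f_\beta(x)=\max_{j\le k}A_j(x;\beta)$, where each $A_j$ is affine in $x$ and polynomial in $\beta\in\mathbb R^q$. The penalty $\rho$ is a polynomial, possibly zero. The parameter ranges over a nonempty set $\Theta\cap[-R,R]^q$, where $\Theta$ is closed and semialgebraic and $R$ is a positive integer.

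**(N) Regularized two-layer networks.** For a fixed $\kappa>0$,

$$
f_\beta(x)=w_0^\top x+b_0+\sum_{j=1}^k a_j(w_j^\top x+b_j)_+,\qquad \rho(\beta)=\frac\kappa2\sum_{j=1}^k\big(a_j^2+\|w_j\|^2\big).
$$

All parameters are unrestricted, and we set $R=1$ in the bounds below.

Constants $c$, $C$ and $O(\cdot)$ depend only on the architecture, meaning $p,k,q,A_j,\Theta,\rho$. Running times count operations on real numbers. These are arithmetic, comparisons, and extraction of the real roots of a univariate polynomial at a cost polynomial in its degree.

**Theorem 1.** *Fix an architecture of type (C) or (N). There is a deterministic algorithm that, given $\sigma$, $R$, $\varepsilon,\delta\in(0,\frac12]$ and $n\ge2$ smoothed samples, runs in time*

$$
n\left(\frac{R\log(n/\varepsilon)}{\sigma\delta}\right)^{O(1)}.
$$

*With probability at least $1-\delta$ over the perturbation, it returns a feasible $\beta$ with $F(\beta)\le F^*+\varepsilon$.*

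For fixed $\sigma,\delta,R$ and inverse-polynomial $\varepsilon$, the time is $n^{1+o(1)}$ for every such architecture. The next subsections answer three questions behind this result.

1. *Isolation:* What structure does the perturbation create?
2. *Algorithm:* How can that structure be found and used?
3. *Exact solutions:* When can the error $\varepsilon$ be removed?

### 2.1 Isolation

Classical isolation lemmas separate the best solution from the second best. Nearby activation patterns have nearly equal losses, so that gap is too small for our purpose. We instead show that the objective grows linearly with the distance from a subspace of small dimension.

**Theorem 2.** *Let $v_1,\dots,v_N\in\mathbb R^n$ and $c_1,\dots,c_N\in\mathbb R$ be arbitrary. Let $g$ be a standard Gaussian vector and $H_j=c_j-g^\top v_j$. For $\delta\in(0,\frac12]$, put $\ell=\ln(2N/\delta)$. With probability at least $1-\delta$, there are an index $j^*$ and a subspace $V$ of dimension at most $14\ell$ such that*

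$$
H_j-H_{j^*}\ \ge\ \frac{\delta}{720\,\ell^3}\operatorname{dist}(v_j-v_{j^*},V)\qquad\text{for all }j.
$$

Neither $n$ nor the lengths of the vectors enter the bound. We apply it to the prediction vectors $v(\beta)=(f_\beta(X_i))_{i\le n}$.

### 2.2 Algorithm

Set

$$
L=\left\lceil\frac{C_0R\ln(n/\varepsilon)}{\sigma\delta}\right\rceil,\qquad \Omega=[-L,L]^p,\qquad r=L^{-4}.
$$

The parameters $D$, $K$ and $\Lambda$ below are fixed powers of $L$. We choose all exponents first and the large constant $C_0$ last. Thus $L$ exceeds any constant we need, and each quantity of size $(nL/\varepsilon)^{O(1)}$ that occurs is at most $e^{L/2}$.

**Search space.** For (C), let $\mathcal B=\Theta\cap[-R,R]^q$ and $h_\beta=f_\beta$. The *break hyperplanes* of $\beta$ are the sets $\{A_j=A_l\}$ for which $A_j-A_l$ is not constant in $x$.

For (N), we normalize $\|w_j\|=1$ for $j\ge1$ and use the equivalent penalty $\kappa\sum_j|a_j|$. Let $\mathcal B$ be the compact set of such networks whose parameters are at most $L^{C}$ in absolute value and which satisfy

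$$
a_ja_l<0\ \Longrightarrow\ \|(w_j,b_j)\pm(w_l,b_l)\|\ge L^{-3}\quad\text{for both signs}.\tag{1}
$$

Lemma 2 justifies this restriction. Let $h_\beta(x)=\sum_j|a_j|(w_j^\top x+b_j)_+$. The break hyperplanes are $\{w_j^\top x+b_j=0\}$ for $j\ge1$.

In both cases, $h_\beta+f_\beta$ and $h_\beta-f_\beta$ are convex.

**Mesh.** Let $\mathcal H$ be a list of hyperplanes $\{z=0\}$ that meet $2\Omega$, where each $z$ is affine with unit gradient. Cut $\Omega$ by the axis-parallel grid of spacing $r$, and by the hyperplanes

$$
z=\pm 2^j/(nL),\qquad z\in\mathcal H,\quad j=0,1,2,\dots
$$

Triangulate the cells. If $|\mathcal H|\le k^2L^4$, only $O(L^5)$ of these hyperplanes meet $\Omega$, so there are at most $M=L^{5p+1}$ simplices.

Assign each sample to one simplex containing it. Write $i\in S$ if sample $i$ is assigned to $S$, and let $N_S$ count these samples. Call $S$ *heavy* if $N_S\ge K$, and *light* otherwise.

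**Surrogate objective.** Let $\Pi_S$ be the orthogonal projection in $L^2(S)$ onto polynomials of degree at most $D$. Obtain $F_{\mathcal H}$ from $F$ by replacing the loss of each sample $i$ in a heavy simplex $S$ with

$$
\Pi_S(f_\beta^2)(X_i)-2Y_i\,\Pi_S(f_\beta)(X_i)+Y_i^2.
$$

A heavy simplex now enters only through $L^{O(1)}$ moments of its samples.

Let $\lambda S$ denote the dilation of $S$ by $\lambda$ about its centroid $c_S$. Define the *Jensen gap* $J_S$ and its largest weighted value by

$$
J_S(\phi)=\big(\text{mean of }\phi\text{ over the vertices of }\tfrac32S\big)-\phi(c_S),\qquad
\Gamma_{\mathcal H}(\beta)=\max_{S\text{ heavy}}\sqrt{N_S}\,J_S(h_\beta).
$$

An empty maximum is zero. The next two propositions show that a network with large $\Gamma_{\mathcal H}$ is far from those already listed, and that $\Gamma_{\mathcal H}$ controls the error of the surrogate.

**Proposition 1.** *There is $\Lambda=L^{O(1)}$ such that, whenever $K$ is a large enough power of $L$, the following holds with probability $1-O(e^{-L/2})$. Let $\beta_1,\dots,\beta_m\in\mathcal B$ be arbitrary, with $0\le m\le L^4$, and let $\mathcal H$ list their break hyperplanes that meet $2\Omega$. Then for all $\beta\in\mathcal B$,*

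$$
\Gamma_{\mathcal H}(\beta)\le\Lambda\operatorname{dist}\big(v(\beta),\operatorname{span}\{v(\beta_1),\dots,v(\beta_m)\}\big).
$$

**Proposition 2.** *Let $\tau=1/(64L^5\Lambda)$, let $D$ be a large enough power of $L$, and let $K=D^{2p+1}$. With probability $1-O(e^{-L/2})$, all lists with $|\mathcal H|\le k^2L^4$ and all $\beta\in\mathcal B$ satisfy*

$$
|F(\beta)-F_{\mathcal H}(\beta)|\le\tau\,\Gamma_{\mathcal H}(\beta)+\varepsilon/8.
$$

**Algorithm 1: Adaptive Mesh Algorithm**

1. **Input:** the samples and $\sigma,R,\varepsilon,\delta$. Report failure if an entry of the data exceeds $L$ in absolute value.
2. Set $\mathcal H\leftarrow\emptyset$.
3. **For** $m=1,\dots,L^4$:
   - Build the mesh of $\mathcal H$.
   - Find $\beta_m\in\mathcal B$ minimizing $F_{\mathcal H}-\tau\Gamma_{\mathcal H}$ to within $\varepsilon/4$.
   - If $\tau\Gamma_{\mathcal H}(\beta_m)\le\varepsilon/4$, **return** $\beta_m$.
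   - Add to $\mathcal H$ the break hyperplanes of $\beta_m$ that meet $2\Omega$.
4. Report failure.

Like the greedy heuristic of [10], the algorithm alternates between fitting and repartitioning. Each fitting step, however, gives a lower bound on $F^*$ on the event of Proposition 2.

### 2.3 Exact solutions

Call an architecture of type (C) *linear* if the $A_j$ are affine in $\beta$ with rational coefficients, $\Theta$ is a rational polyhedron, and $\rho=0$.

**Theorem 3.** *For a fixed linear architecture, an exact minimizer on smoothed data can be found with probability at least $1-\delta$ in time $n\,(R\log(2n)/(\sigma\delta))^{O(1)}$.*

The weight bound can be dropped for the problem of [10] and its version with $k$ nodes.

**Corollary 1.** *Fix $p$, $k$ and $\sigma$. Let the data be smoothed, with thresholds that are either smoothed too or all zero. An exact minimizer of*

$$
\sum_{i=1}^n\Big(\sum_{j=1}^k\max\{t_i,X_i^\top\beta_j\}-Y_i\Big)^2
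$$

*over all $\beta_1,\dots,\beta_k\in\mathbb R^p$ can be found with probability at least $1-\delta$ in time $n(\log(2n)/\delta)^{O(1)}$. Here the constants also depend on $\sigma$.*

## 3 Examples and Limitations

Convex piecewise-linear fitting with $k$ pieces [15] is a linear architecture. So is a sum of $k$ biased ReLU nodes, since it is a maximum of $2^k$ affine functions.

Input-convex ReLU networks [1] of any fixed size have type (C). In these networks, all weights leaving hidden nodes are nonnegative. Replacing each ReLU by either zero or the identity can therefore only lower the output, and the true activation pattern gives equality. So the network is a maximum of affine functions whose coefficients are polynomial in the weights.

Type (N) is the fixed-width version of the training problem in the representer theorem of [20].

Theorem 2 applies to every architecture, but we do not prove Theorem 1 for every architecture. Without regularization, three nodes can form the narrow tent $(z+s)_+-2z_++(z-s)_+$. Their contributions nearly cancel, and Proposition 1 fails. Nonconvex deep networks, and mixed-sign networks lacking either weight decay or the skip connection, remain open.

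The algorithm does not certify that its input lies in the good event. The exponents of $L$ are large, and we make no claim about practical performance.

## 4 Proofs of main results

### 4.1 Isolation

*Proof of Theorem 2.* Let $\gamma$ be the standard Gaussian measure. After repeated pairs $(v_j,c_j)$ are removed, the polyhedra on which the different indices are optimal partition $\mathbb R^n$ up to null sets. Those of measure below $e^{-\ell}$ have total measure at most $\delta/2$.

Fix one of the others, belonging to $j^*$. With $u_j=v_j-v_{j^*}$ and $b_j=c_j-c_{j^*}$, it is

$$
P=\{g:g^\top u_j\le b_j\ \ \forall j\}.
$$

For a subspace $V$ and $s\ge0$, put

$$
P(V,s)=\{g:g^\top u_j+s\operatorname{dist}(u_j,V)\le b_j\ \ \forall j\}.
$$

It suffices to find $V$ of dimension at most $14\ell$ with

$$
\gamma\big(P(V,\delta/(720\ell^3))\big)\ge(1-\delta/2)\gamma(P).\tag{2}
$$

Note that $\ell\ge\ln4$. Let $m=\lceil13\ell\rceil\le14\ell$, $\eta=1/(12\ell)$ and $\alpha=\sqrt{1-\eta^2}$. Let $\mathcal V$ be the family of subspaces spanned by at most $m$ of the $u_j$. Since $u_{j^*}=0$, we have $|\mathcal V|\le N^m$. Write $g=\alpha g_1+\eta g_2$ with independent standard Gaussian vectors $g_1,g_2$, and let $\pi_V$ denote orthogonal projection onto $V$.

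**Step 1: revealing directions.** Reveal $g_1$ and start with $V=\{0\}$. At each stage, the vector $y=\alpha g_1+\eta\pi_Vg_2$ is known. If $y\in P(V,\eta)$, stop with success. Otherwise take the first $j$ with

$$
y^\top u_j+\eta\operatorname{dist}(u_j,V)>b_j.
$$

If $u_j\in V$, then $g^\top u_j=y^\top u_j>b_j$, and we stop with failure. If not, reveal the component of $g_2$ along $\pi_{V^\perp}u_j$, which is standard normal given the past. With probability more than $0.15$ it is at least $1$. In that case $g^\top u_j>b_j$, and we stop with failure. Otherwise add $u_j$ to $V$ and continue.

Failure implies $g\notin P$. The probability of continuing $m$ times is at most $0.85^m\le e^{-\ell}/4$. So with probability at least $\gamma(P)-e^{-\ell}/4$, the process succeeds with some $V\in\mathcal V$.

**Step 2: restoring the variance.** Except with probability $N^{m+1}e^{-1/(8\eta^2)}\le e^{15\ell^2-18\ell^2}\le e^{-\ell}/4$,

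$$
g_1^\top\pi_{V^\perp}u_j\le\frac{\operatorname{dist}(u_j,V)}{2\eta}\qquad\text{for all }j\text{ and all }V\in\mathcal V.\tag{3}
$$

For each fixed $V$, the vector $g^V=\pi_Vg+\pi_{V^\perp}g_1$ is standard Gaussian. For the subspace at which the process succeeds,

$$
g^V=y+(1-\alpha)\pi_{V^\perp}g_1.
$$

Since $1-\alpha\le\eta^2$, inequality (3) gives $g^V\in P(V,\eta/2)$. Therefore

$$
\sum_{V\in\mathcal V}\gamma\big(P(V,\eta/2)\big)\ge\gamma(P)-e^{-\ell}/2\ge\gamma(P)/2.
$$

Hence some fixed $V\in\mathcal V$ has $\gamma(P(V,\eta/2))\ge e^{-15\ell^2}\gamma(P)$.

**Step 3: raising the probability.** For $\lambda\in[0,1]$, the set $P(V,\lambda\eta/2)$ contains $(1-\lambda)P+\lambda P(V,\eta/2)$. Since $\gamma$ is log-concave,

$$
\gamma\big(P(V,\lambda\eta/2)\big)\ge e^{-15\lambda\ell^2}\gamma(P).
$$

Taking $\lambda=\delta/(30\ell^2)$ proves (2). ∎

### 4.2 Preliminaries

Let $\varphi_i$ be the density of $X_i$. For $E\subseteq\mathbb R^p$, let $N(E)$ be the number of samples in $E$, and let $\nu(E)=\mathbb E N(E)$. We use three elementary facts.

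- A slab of width $s$ has $\nu$-measure at most $nLs/2$.
- On $2\Omega$ we have $\|\nabla\ln\varphi_i\|=O(L^3)$. So $\varphi_i$ varies by a factor of at most $2$ on subsets of diameter $O(r)$.
- On $2\Omega\times\mathcal B$, the functions $f_\beta(x)$, $h_\beta(x)$ and $\rho(\beta)$ have values and Lipschitz constants bounded by $L^{O(1)}$.

**Lemma 1.** *With probability $1-O(e^{-L/2})$, all entries of the data lie in $[-L,L]$, and every intersection $E$ of at most $p+2$ open or closed halfspaces satisfies*

$$
\nu(E)/2-3L\le N(E)\le2\nu(E)+3L.
$$

*Proof.* The first assertion is a Gaussian tail bound. For a fixed set, Chernoff's bound gives $\nu/2-L\le N\le2\nu+2L$ except with probability $2e^{-L}$. Round the coefficients of the halfspaces and shift them inward or outward. This places each $E\cap\Omega$ between two members of a fixed family of $(nL)^{O(1)}$ sets, whose measures are within $1$ of $\nu(E)$. Take a union bound over this family. ∎

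Call such data *typical*. For typical data, a heavy simplex satisfies

$$
N_S/4\le\nu(S)\le4N_S.\tag{4}
$$

A slab $\{|z|\le1/(nL)\}$ holds only $O(L)$ samples, so it contains no heavy simplex. Thus, for heavy $S$ and $z\in\mathcal H$, after a possible change of sign we have $s\le z\le2s$ on $S$ for some $s>0$. It follows that

$$
z\ge0\ \text{ on }2S,\qquad s/2\le z\le5s/2\ \text{ on }\tfrac32S.\tag{5}
$$

**Lemma 2.** *For type (N), typical data and $n\ge12L$, the value $F^*$ is attained in $\mathcal B$.*

*Proof.* The least penalty obtainable by rescaling a node is $\kappa|a_j|\|w_j\|$. A node with $w_j=0$, or whose hyperplane misses $\Omega$, is affine on the data and can be absorbed into the skip connection. We may therefore assume that $\|w_j\|=1$ and $|b_j|\le pL$, with penalty $\kappa\sum|a_j|$.

The zero network has $F\le nL^2$. On this sublevel set, $\sum|a_j|\le L^2/\kappa$, and hence $\sum_i(w_0^\top X_i+b_0)^2\le nL^{O(1)}$. By Lemma 1, at least half the samples satisfy $|w_0^\top X_i+b_0|\ge\|w_0\|/(8L)$. This bounds $w_0$, and then $b_0$, by $L^{O(1)}$. So a minimizer exists and obeys the size bounds of $\mathcal B$.

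Suppose that it violates (1) for $j$ and $l$. Since $(-z)_+=z_+-z$, we can negate $(w_l,b_l)$ by changing only the skip connection. So assume $\|(w_j,b_j)-(w_l,b_l)\|<L^{-3}$. Decrease both $|a_j|$ and $|a_l|$ by a small $s>0$. Each prediction changes by $O(s/L^2)$. The absolute residuals sum to at most $nL$, so the loss grows by $O(sn/L+s^2n)$. The penalty term drops by $2\kappa ns$, which contradicts optimality. ∎

**Lemma 3.** *Let $S$ be a simplex, let $\phi$ be convex on $2S$, and let $J=J_S(\phi)$.*

*(a) For some affine $A$, the function $\phi-A$ is $O(J)$ in absolute value on $S$, and is $O(J)$-Lipschitz there in barycentric coordinates.*

*(b) For every affine $A$, we have $|\phi-A|\ge J/4$ on a set $E\subseteq2S$ that is an intersection of at most $p+2$ halfspaces and has volume at least $c\operatorname{vol}(S)$.*

*Proof.* Both statements are affine invariant, so let $S$ be a fixed regular simplex.

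(a) Let $A$ interpolate $\phi$ at the vertices of $\frac32S$. Then $A-\phi$ is concave and nonnegative on $\frac32S$, and equals $J$ at $c_S$. Each $x\in\frac32S$ satisfies $c_S=(x+px')/(p+1)$ for some $x'\in\frac32S$. Hence $A-\phi\le(p+1)J$ on $\frac32S$. A concave function with these bounds is $O(J)$-Lipschitz on $S$.

(b) Let $\psi=\phi-A$, so that $J_S(\psi)=J$. Suppose that $\psi\ge J/4$ at a vertex of $\frac32S$. A subgradient gives a halfspace through this vertex on whose intersection with $2S$ we have $\psi\ge J/4$. The vertex is a fixed interior point of $2S$, so this intersection has volume at least $c$.

Otherwise $\psi<J/4$ on $\frac32S$ and $\psi(c_S)<-3J/4$. By convexity, $\psi<-J/4$ on $\frac34S$. ∎

### 4.3 Distance from earlier networks

*Proof of Proposition 1.* Assume that the data are typical and $\Gamma_{\mathcal H}(\beta)>0$. Let $S$ attain the maximum in its definition. We find a simplex $S_1$, lying within distance $O(r)$ of $c_S$, such that:

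1. the networks $f_{\beta_1},\dots,f_{\beta_m}$ are affine on $2S_1$;
2. one of $\pm f_\beta$ is convex on $2S_1$, with Jensen gap at least $J_S(h_\beta)/L^{O(1)}$;
3. $\operatorname{vol}(S_1)\ge\operatorname{vol}(S)/L^{O(1)}$.

These properties suffice. Any linear combination of the earlier networks is affine on $2S_1$. By Lemma 3(b) and (4), it differs from $f_\beta$ by at least $J_S(h_\beta)/L^{O(1)}$ on a set $E$ with $\nu(E)\ge N_S/L^{O(1)}$. For large enough $K$, Lemma 1 gives $N(E)\ge\nu(E)/4$. Summing squares over the samples in $E$ proves the proposition, with an exponent independent of $K$.

For (C), take $S_1=S$ and use (5).

For (N), choose a node $j$, with $z(x)=w_j^\top x+b_j$, such that $|a_j|J_S(z_+)\ge J_S(h_\beta)/k$. Then $z$ vanishes at some $x_0\in\frac32S$. Identify affine functions with their coefficient vectors. Let $\Delta$ be the minimum of $r$ and all $\|z\pm z'\|$ with $z'\in\mathcal H$.

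We claim that $|z|=O(L\Delta)$ on $\frac32S$. This is clear if $\Delta=r$. Otherwise, some $z'\in\pm\mathcal H$ has $|z-z'|=O(L\Delta)$ on $2\Omega$. Then $|z'(x_0)|=O(L\Delta)$, and (5) extends this bound to $\frac32S$, proving the claim. Consequently $\Delta>0$ and

$$
J_S(z_+)=O(L\Delta),\qquad\operatorname{vol}(S)=O(L\Delta).\tag{6}
$$

Let $\mathcal Z$ consist of $\mathcal H$ and the hyperplanes of the nodes $l$ with $a_ja_l<0$. Then $|\mathcal Z|=O(L^4)$. By (1), $\|z\pm z'\|\ge\Delta$ for all $z'\in\mathcal Z$.

Let $U$ be the ball of radius $r$ about $x_0$ within the hyperplane $\{z=0\}$. For $z'\in\mathcal Z$, let $w'_\parallel$ be the component of its gradient $w'$ parallel to this hyperplane, and put

$$
\mu(z')=\max_U|z'|=|z'(x_0)|+r\|w'_\parallel\|.
$$

Choose the sign of $z'$ so that $w_j^\top w'\ge0$. Then $\|w_j-w'\|\le\sqrt2\|w'_\parallel\|$. The constant terms of $z$ and $z'$ differ by at most $|z'(x_0)|+\|w_j-w'\|\|x_0\|$. Hence $\Delta=O(L\mu(z')/r)$, which gives $\mu(z')\ge\Delta L^{-6}$.

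A uniform point $x\in U$ satisfies $|z'(x)|<L^{-5}\mu(z')$ with probability $O(L^{-5})$. Indeed, if $r\|w'_\parallel\|\le\mu(z')/4$, then $|z'|\ge\mu(z')/2$ throughout $U$. Otherwise $z'(x)$ has density $O(1/\mu(z'))$. By a union bound, some $x_1\in U$ satisfies $|z'(x_1)|\ge L^{-5}\mu(z')$ for every $z'\in\mathcal Z$.

Consider the cylinder centered at $x_1$ with radius $rL^{-5}/3$ along $\{z=0\}$ and half-height $\Delta L^{-11}/3$. On it, each $z'\in\mathcal Z$ differs from $z'(x_1)$ by at most $\frac23L^{-5}\mu(z')$, so none vanishes. Stretch a regular simplex to obtain $S_1$ with centroid $x_1$ such that $2S_1$ lies in the cylinder, $\operatorname{vol}(S_1)\ge\Delta/L^{O(1)}$, and some vertex has $z\ge\Delta/L^{O(1)}$.

Property 1 holds by construction, and property 3 follows from (6). All nodes of sign opposite to $a_j$ are affine on $2S_1$. So $\operatorname{sign}(a_j)f_\beta$ is convex there, with Jensen gap at least $|a_j|J_{S_1}(z_+)\ge|a_j|\Delta/L^{O(1)}$. Together with (6), this gives property 2. ∎

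### 4.4 Accuracy of the surrogate

*Proof of Proposition 2.* Here $B$ denotes factors of size $L^{O(1)}$ whose exponents do not depend on $D$.

**One simplex and one network.** Fix $\beta\in\mathcal B$ and a simplex $S$ inside a grid cube, with $\nu(S)\ge K/8$. Put

$$
J=J_S(h_\beta),\qquad e_1=f_\beta-\Pi_Sf_\beta,\qquad e_2=f_\beta^2-\Pi_S(f_\beta^2).
$$

The contribution of $S$ to $F-F_{\mathcal H}$ is

$$
\mathcal E(S,\beta)=\sum_{i\in S}\big(e_2(X_i)-2Y_ie_1(X_i)\big).
$$

The convex functions $h_\beta\pm f_\beta$ have Jensen gaps summing to $2J$. Apply Lemma 3(a) to both. This gives an affine $A$ such that $f_\beta-A$ and $f_\beta^2-A^2$ are bounded by $BJ$ on $S$ and are $BJ$-Lipschitz in barycentric coordinates. The projection $\Pi_S$ fixes $A$ and $A^2$.

We use two classical facts on a simplex with normalized volume. Bernstein polynomials of degree $D$ approximate a 1-Lipschitz function within $O(D^{-1/2})$. Also, a polynomial $Q$ of degree $D$ obeys Markov's inequality $\|\nabla Q\|_\infty=O(D^2)\|Q\|_\infty$, which implies $\|Q\|_\infty=O(D^p)\|Q\|_2$. Thus, for $e\in\{e_1,e_2\}$,

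$$
\frac1{\operatorname{vol}(S)}\int_Se^2\le\frac{BJ^2}{D},\qquad\sup_S|e|\le BD^pJ.\tag{7}
$$

On $S$, we have $\varphi_i=\varphi_i(c_S)\exp(Q_i)$ for a quadratic $Q_i$ with $|Q_i|\le1$. Truncating the exponential series approximates $\varphi_i$ by a polynomial of degree at most $D$, with relative error $O(2^{-D/2})$. Since $e$ is orthogonal to this polynomial,

$$
\sum_i\Big|\int_Se\,\varphi_i\Big|\le O(n2^{-D/2})\sup_S|e|\le\sup_S|e|.\tag{8}
$$

Clip each $Y_i$ to $[-L,L]$. This changes nothing on typical data and keeps $Y_i$ independent of $X_i$. By (7) and (8), $\mathcal E(S,\beta)$ is a sum of independent terms bounded by $BD^pJ$. Its mean is at most $BD^pJ$ in absolute value, and its variance is at most $BJ^2\nu(S)/D$. Bernstein's inequality and $\nu(S)\ge D^{2p+1}/8$ give

$$
|\mathcal E(S,\beta)|\le BJ\sqrt{\nu(S)/D}\tag{9}
$$

except with probability $2e^{-L}$.

**All simplices and all networks.** Let $\xi=(\varepsilon/(nL))^{C_1}$ for a large constant $C_1$. Take a union bound in (9) over a $\xi$-net of $\mathcal B$, and over the simplices as above whose vertices lie in a $\xi$-net of a grid cube. There are $(nL/\varepsilon)^{O(1)}\le e^{L/2}$ pairs.

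Now let the data be typical, let $S$ be a heavy simplex of any mesh, and let $\beta\in\mathcal B$. Round them to a net pair $(S',\beta')$. By (4), $\operatorname{vol}(S)\ge1/(nL^p)$, so the barycentric coordinates of $S$ are $(nL)^{O(1)}$-Lipschitz.

For large $C_1$, the symmetric difference of $S$ and $S'$, together with their boundaries, lies in $O(1)$ slabs of width $1/(nL)$. Hence $\nu(S')=\nu(S)+O(1)$, and (9) applies to $(S',\beta')$. These slabs hold $O(L)$ samples. By (7), their contributions to either sum are absorbed by a bound of the form (9).

For every other sample, the two summands differ by at most $\xi(nL)^{O(1)}$. To see this, pull both projections back to the standard simplex and use the two polynomial bounds above. The two Jensen gaps differ by at most $\xi L^{O(1)}$. For large $C_1$, using (4), we obtain

$$
|\mathcal E(S,\beta)|\le BD^{-1/2}\sqrt{N_S}\,J_S(h_\beta)+\frac{\varepsilon}{8M}.
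$$

Sum over at most $M$ simplices, and choose $D$ so that $MBD^{-1/2}\le\tau$. ∎

### 4.5 Analysis of the algorithm

*Proof of Theorem 1.* Assume first that $n\ge12L$.

**Applying isolation.** Choose a fixed net of $\mathcal B$ with $(nL/\varepsilon)^{O(1)}$ points. Take it fine enough that, on typical data, rounding to it changes both $F(\beta)$ and $v(\beta)$ by at most $\varepsilon$. Condition on the features and write $Y=\bar Y+\sigma g$. Then

$$
F(\beta)-\|Y\|^2=c_\beta-g^\top\big(2\sigma v(\beta)\big),
$$

where $c_\beta$ does not depend on $g$. Apply Theorem 2 to the net with failure probability $\delta/2$. Add the prediction vector of the best net point to the resulting subspace. We obtain a subspace $V$ of dimension $s\le15L$ with

$$
\operatorname{dist}(v(\beta),V)\le L^5\big(F(\beta)-F^*+\varepsilon\big)\qquad\text{for all }\beta\in\mathcal B.\tag{10}
$$

With probability at least $1-\delta$, the data are typical, (10) holds, and the conclusions of both propositions hold. Assume this event.

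**Correctness.** Let $\Gamma_m$ be the value of $\Gamma_{\mathcal H}(\beta_m)$ in iteration $m$. The set $\mathcal B$ contains a global minimizer, by compactness for (C) and by Lemma 2 for (N). Applying Proposition 2 at this minimizer and at $\beta_m$ gives

$$
F(\beta_m)\le F^*+2\tau\Gamma_m+\varepsilon/2.\tag{11}
$$

So any returned point is within $\varepsilon$ of optimal. For (N), we finally rescale its nodes so that $|a_j|=\|w_j\|$.

**Number of iterations.** Suppose that none of the $L^4$ iterations returns. Write $v_m=v(\beta_m)$, and let $d_m$ be the distance from $v_m$ to the span of its predecessors. Then $\varepsilon<4\tau\Gamma_m\le4\tau\Lambda d_m$. Together with (10) and (11), this yields

$$
d_m\ge\varepsilon,\qquad\operatorname{dist}(v_m,V)\le8L^5\tau\Lambda\,d_m=d_m/8.
$$

Also $d_m\le\|v_m\|\le e^L\varepsilon$. Thus the iterations fall into $O(L)$ classes of the form $d_m\in[d,2d)$, with $d\ge\varepsilon$.

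Consider a class of size $T\ge2s$, and form the matrix whose columns are its vectors. The product of its singular values is the product of the successive distances within the class, so it is at least $d^T$. Each squared singular value is at most $Te^{2L}\varepsilon^2\le e^{3L}d^2$. Every column lies within $d/4$ of $V$, so the squares of the $T-s$ smallest singular values sum to at most $Td^2/16$. The arithmetic–geometric mean inequality gives

$$
d^{2T}\le(e^{3L}d^2)^s(d^2/8)^{T-s}.
$$

Hence $T=O(Ls)=O(L^2)$. There are therefore $O(L^3)<L^4$ iterations in total, a contradiction.

**Cost of an iteration.** Building the mesh, locating the samples and computing their moments takes $nL^{O(1)}$ operations. For the minimization we use the following result [3, Chapter 13]. Given $a$ polynomials of degree at most $b$ in a fixed number of variables, one can list their realizable sign conditions, with a point in each, in $(ab)^{O(1)}$ operations.

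For a heavy simplex $S$, consider its subdivision by the break hyperplanes of $\beta$. Its combinatorial type, the affine piece of $f_\beta$ on each cell, and the orientations in a triangulation are determined by the signs of $O(1)$ polynomials in $\beta$ of bounded degree. By Cramer's rule, its vertices are rational functions of $\beta$. So, on each sign condition, the integrals defining $\Pi_Sf_\beta$ and $\Pi_S(f_\beta^2)$ are explicit rational functions of degree $O(D)$.

There are at most $MK$ samples in light simplices. Their losses, the penalty and $\Gamma_{\mathcal H}$ are piecewise polynomial. Altogether, $L^{O(1)}$ polynomials split $\mathcal B$ into $L^{O(1)}$ sets, on each of which $F_{\mathcal H}-\tau\Gamma_{\mathcal H}$ is rational of degree $L^{O(1)}$. Its values are bounded by $nL^{O(1)}$. Bisection on the value therefore finds $\beta_m$ in $L^{O(1)}$ operations.

If $n<12L$, then $F$ itself has such a description, and we apply the bisection to it directly. ∎

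### 4.6 Exact solutions

*Proof of Theorem 3.* For $\beta\in\mathcal B$, let its *assignment* $I:[n]\to[k]$ send $i$ to the least $j$ maximizing $A_j(X_i;\beta)$. Following [10], define

$$
z^*(I)=\min\Big\{\sum_i\big(A_{I(i)}(X_i;\beta)-Y_i\big)^2:\ \beta\in\mathcal B,\ \ A_{I(i)}(X_i;\beta)\ge A_j(X_i;\beta)\ \ \forall i,j\Big\}.
$$

This convex quadratic program has a fixed number of variables, so it can be solved in $O(n)$ time [16]. The least $z^*(I)$ over all assignments that occur is $F^*$.

We claim that, with probability at least $1-\delta/2$, distinct values $z^*(I)$ differ by more than $\varepsilon_0=(\sigma\delta/(nR))^{C}$. Given the claim, run Theorem 1 with accuracy $\varepsilon_0$ and failure probability $\delta/2$. The assignment of its output has $z^*(I)=F^*$, and solving that program gives an exact minimizer.

To prove the claim, we use the Carbery–Wright inequality [7]. A nonzero polynomial $Q$ of degree at most $b$ in independent Gaussians satisfies $\Pr(|Q|\le u\|Q\|_2)=O(bu^{1/b})$. If $Q$ has integer coefficients and the variables have standard deviation $\zeta\le1$, its top-degree Hermite part gives $\|Q\|_2\ge\zeta^b$. Hence

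$$
\Pr(|Q|\le u)=O(bu^{1/b}/\zeta).\tag{12}
$$

The value $z^*(I)$ is the minimum of the quadratic on a flat defined by at most $q$ tight constraints. Apply Cramer's rule to a maximal nonsingular subsystem of the optimality equations. This expresses $z^*(I)$ as $P/Q$, where $P$ and $Q$ are integer polynomials in the data, of degree $O(1)$ and with coefficients bounded by $(nR)^{O(1)}$. The pair comes from a list of $n^{O(1)}$ pairs determined by $I$.

Write the data as $Z+\zeta G$. Here $G$ is standard Gaussian, $Z$ is an independent Gaussian with variance $\sigma^2-\zeta^2$ per entry, and $\zeta=(\sigma\delta/n)^{C_2}$. Apply (12) to the determinants of all $(p+1)$-tuples of vectors $(X_i,1)$ formed from $Z$. For large $C_2$, with probability at least $1-\delta/4$, these determinants are nonzero and keep their signs when $\zeta G$ is added, and all data are $O(n/\delta)$.

These signs determine which subsets of the samples are cut out by halfspaces. Each set $I^{-1}(j)$ is an intersection of $k-1$ such subsets. So every assignment that occurs belongs to a family of size $n^{O(1)}$ determined by $Z$.

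Condition on $Z$. Apply (12) to the $n^{O(1)}$ polynomials $PQ'-P'Q$ that arise from this family and are not identically zero. With probability at least $1-\delta/4$, all have absolute value at least $(\sigma\delta/n)^{O(1)}$. Since $|QQ'|\le(nR/\delta)^{O(1)}$, the claim follows. ∎

*Proof of Corollary 1.* Treat a smoothed threshold as an additional feature. The model is then a linear architecture with $2^k$ pieces. Let $L_0$ be the value of $L$ for $R=1$ and $\varepsilon=\frac12$.

For every unit vector $u$, we have $\Pr(X_i^\top u\ge1)\ge c$, where $c=c(p,\sigma)>0$. If $n<12L_0/c$, enumerate the activation patterns in $L_0^{O(1)}$ time. Otherwise, on typical data, Lemma 1 gives at least $cn/4$ such samples for every $u$. Taking $u=\beta_j/\|\beta_j\|$, each of them has residual at least $\|\beta_j\|-kL_0$.

The loss at zero is at most $n(k+1)^2L_0^2$, so every minimizer has $\|\beta_j\|=O(L_0)$ for all $j$. Apply Theorem 3 with $R=O(L_0)$ and failure probability $\delta/2$. ∎

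## References

[1] B. Amos, L. Xu, and J. Z. Kolter. Input convex neural networks. ICML, 2017.

[2] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.

[3] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.

[4] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM Journal on Computing, 35, 2006.

[5] D. Bienstock, G. Muñoz, and S. Pokutta. Principled deep neural network training through linear programming. Discrete Optimization, 49, 2023.

[6] J. Bolte, A. Daniilidis, and A. S. Lewis. Generic optimality conditions for semialgebraic convex programs. Mathematics of Operations Research, 36, 2011.

[7] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Mathematical Research Letters, 8, 2001.

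[8] S. Chen, A. R. Klivans, and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS, 2021.

[9] V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.

[10] S. S. Dey, G. Wang, and Y. Xie. ReLUs regression: complexity, exact and approximation algorithms. arXiv:1810.03592, 2018.

[11] V. Froese and C. Hertrich. Training neural networks is NP-hard in fixed dimension. NeurIPS, 2023.

[12] V. Froese, C. Hertrich, and R. Niedermeier. The computational complexity of ReLU network training parameterized by data dimensionality. Journal of Artificial Intelligence Research, 74:1775–1790, 2022.

[13] F. Gao and J. A. Wellner. Entropy of convex functions on $\mathbb R^d$. Constructive Approximation, 46, 2017.

[14] A. Ghosh, A. Pananjady, A. Guntuboyina, and K. Ramchandran. Max-affine regression: parameter estimation for Gaussian designs. IEEE Transactions on Information Theory, 68, 2022.

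[15] A. Magnani and S. P. Boyd. Convex piecewise-linear fitting. Optimization and Engineering, 10:1–17, 2009.

[16] N. Megiddo. Linear programming in linear time when the dimension is fixed. Journal of the ACM, 31, 1984.

[17] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 7, 1987.

[18] D. Myrisiotis. The complexity of exactly training constant-size ReLU networks. arXiv:2612.42320.

[19] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Springer, 2003.

[20] R. Parhi and R. D. Nowak. Banach space representer theorems for neural networks and ridge splines. Journal of Machine Learning Research, 22, 2021.

[21] M. Pilanci and T. Ergen. Neural networks are convex regularizers: exact polynomial-time convex optimization formulations for two-layer networks. ICML, 2020.

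[22] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM, 51, 2004.
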